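# Lower Bounds and Matching Upper Bounds on the Sample Complexity of Reg-ASTRO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reg-ASTRO is a regularized trust-region method with adaptive sampling, due to Ha, Shashaani and Tran-Dinh. They bound its almost sure sample complexity by $\tilde O(\epsilon^{-9/2})$, and by $\tilde O(\epsilon^{-7/2})$ with common random numbers (CRN). Both bounds assume that the gradient norms eventually stay above a prescribed sequence. The second also assumes that the model Hessians vanish, and they ask whether this can be relaxed.

We consider objectives with bounded, Lipschitz gradient and Lipschitz Hessian, i.i.d. subexponential noise, and sample size inflation $(\log k)^{1+\epsilon_\lambda}$ with $0<\epsilon_\lambda<1$. On every such problem the first assumption fails almost surely. The $\tilde O(\epsilon^{-3/2})$ iteration bound holds without it. Without CRN and under Gaussian noise, the sample exponent is at most $15/2$. A convex univariate problem attains this exponent whenever the two regularization update factors have product at least one. Under bounded noise there is no sample bound at all. With CRN, continuously differentiable sample paths and no Hessian assumption, the exponent is at most $43/12$. A planar problem attains it whenever the constant $c_g$ in the sampling rule is below one. One-line changes to the two algorithms restore the exponents $9/2$ and $7/2$.

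## 1 Introduction

In this paper, we determine how many samples Reg-ASTRO [1] can spend on a single stochastic nonconvex problem. Reg-ASTRO adds an adaptive quadratic regularizer to the adaptive sampling trust-region (TR) method ASTRO [2]. One parameter $\Lambda_k$ sets the regularization, the TR radius and the sample size. Each rejected step multiplies $\Lambda_k$ by a constant, so logarithmically many rejections multiply the sample size by a polynomial factor. We construct problems on which noise causes such rejections, and we prove matching upper bounds.

### 1.1 Problem Statement

We minimize $f(x)=\mathbb E[F(x,\xi)]$ over $\mathbb R^d$, with $d$ fixed. An oracle call returns $F(x,\xi)$ and an unbiased estimate $G(x,\xi)$ of $\nabla f(x)$. The seeds $\xi$ are i.i.d. Assumptions 1 and 2 hold throughout, and Assumption 3 holds whenever CRN is used.

**Assumption 1 (Smoothness).** The function $f$ is twice continuously differentiable and attains its minimum $f^*$. Its gradient is bounded, and $\nabla f$ and $\nabla^2f$ are Lipschitz.

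**Assumption 2 (Subexponential Noise).** For some $\bar\sigma$ and all $x$,
$$\mathbb E\exp\big\{(|F(x,\xi)-f(x)|+\|G(x,\xi)-\nabla f(x)\|)/\bar\sigma\big\}\le 2 .$$

**Assumption 3 (Sample-path Differentiability).** Almost surely, $F(\cdot,\xi)$ is continuously differentiable with gradient $G(\cdot,\xi)$.

Apart from the gradient bound, these are Assumptions 1–3 and 6 of [1] for i.i.d. seeds. We call the noise *Gaussian* if $(F(x,\xi),G(x,\xi))$ is jointly normal for each $x$. The covariance may depend on $x$ and may be singular.

For iterates $X_k$, let $T_\epsilon=\min\{k:\|\nabla f(X_k)\|\le\epsilon\}$. As in [1], the sample complexity is $W_\epsilon=\sum_{k<T_\epsilon}(N_k+N_k^s)$, where $N_k$ and $N_k^s$ are the sample sizes at the incumbent and at the trial point.

All four complexity theorems of [1] assume that almost surely
$$\|\nabla f(X_k)\|>\varepsilon_k:=c_*k^{-2/3}\quad\text{for all large }k. \tag{D}$$
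The two CRN theorems also assume that the model Hessian $H_k$, gradient estimate $\bar G_k$ and radius $\Delta_k$ satisfy
$$\|H_k\|\le C\|\bar G_k\|/\Delta_k\quad\text{for all }k. \tag{H}$$
These are Assumptions 4 and 7 of [1]. Relaxing (H) is the first open question posed there.

### 1.2 Earlier Complexity Results

Regularization by the square root of the gradient norm gives $\tilde O(\epsilon^{-3/2})$ iterations in the deterministic setting [5, 6]. We borrow from those analyses the distinction between steps that reduce $f$ and steps that contract the gradient. Gratton, Sim and Toint [7] observed that summability of the decreases gives a strictly better asymptotic rate on a fixed problem. Our proof that (D) fails builds on that observation.

Slow examples with unbounded trajectories go back to Cartis, Gould and Toint [8]. Jin, Scheinberg and Xie [9] bound sample complexity by comparing the step size parameter with a random walk, a comparison that we use for a lower bound. The use of chaining to handle a trial point that depends on its own samples is from [3, 4].

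Other methods attain $\tilde O(\epsilon^{-7/2})$ under related assumptions [10]. Lower bounds for broad classes of algorithms are known for stochastic gradients in high dimension [11] and for exact oracles in fixed dimension [12]. Their instances change with $\epsilon$. Our lower bounds concern Reg-ASTRO specifically, and each uses one fixed instance.

### 1.3 Summary of Insight and Results

Under the assumptions above and the parameter ranges of Section 3.1, condition (D) holds with probability zero for both algorithms of [1]. The complexity theorems of [1] therefore apply to no problem in this class. We prove $T_\epsilon=\tilde O(\epsilon^{-3/2})$ almost surely (a.s.) without (D) or (H). Table 1 gives the sample exponents.

**Table 1.** Exponents $\alpha$ for which $W_\epsilon=\tilde O(\epsilon^{-\alpha})$ a.s. on every problem.

| Method | Noise | $\alpha$ | Lower bound proved for |
|---|---|---|---|
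| No CRN | Gaussian | $15/2$ | $\gamma_1\gamma_2\ge1$ |
| No CRN | bounded | none exists | all parameters |
| No CRN, modified (Corollary 1) | subexponential | $9/2$ | $\gamma_1\gamma_2\ge1$ |
| CRN | subexponential | $43/12$ | $c_g<1$ |
| CRN under (H), or modified (Corollary 2) | subexponential | $7/2$ | – |

Here $\gamma_1,\gamma_2$ are the update factors of $\Lambda_k$, and $c_g$ is a constant in the sampling rule. The exponent $15/2$ exceeds the exponent $6$ reported for unregularized ASTRO [2].

Without CRN, suppose the run reaches a stretch of slope $\epsilon$ early. The incumbent's sample size is capped, so the ratio test acts as a fair coin until $\Lambda_k\approx\epsilon^{-3/2}$. The trial point then receives $(\Lambda_k/\epsilon)^3\approx\epsilon^{-15/2}$ samples.

With CRN, consider a point in a narrow valley with gradient $s$ across the valley and $\epsilon\ll s$ along it. Gradient noise along the valley makes the model promise a decrease that does not occur. Steps are rejected until $\Lambda_k\approx\min\{s/\epsilon,s^{-1/5}\}$. The gradient then collapses to $\epsilon$ while $\Lambda_k$ stays large, and the next iteration costs $(\Lambda_k/\epsilon)^2$ samples. This can recur $s^{-3/2}$ times, and $s=\epsilon^{5/6}$ gives the exponent $7/3+5/4=43/12$.

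## 2 Preliminaries

### 2.1 Notation and Terminology

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $d$, the algorithm's parameters, the bounds in Assumptions 1–2, and the initial value $\Lambda_1$, on which we condition. A finite random constant is denoted by $C_\omega$. The symbol $\tilde O$ hides such constants and powers of $\log(1/\epsilon)$. We put $g_k=\nabla f(X_k)$.

### 2.2 Existing Results

We use three standard facts [13, 14]. Here $\bar Z(n)$ is the mean of i.i.d. variables $Z_1,\dots,Z_n$.

**Bernstein's inequality.** If $\mathbb EZ_1=0$ and $\mathbb E e^{|Z_1|/\sigma}\le2$, then for $m,t>0$,
$$\mathbb P\Big(\sup_{n\ge m}|\bar Z(n)|>C\sigma\big(\sqrt{t/m}+t/m\big)\Big)\le2e^{-t}. \tag{1}$$
The supremum is covered by Doob's inequality, because $\bar Z(n)$ is a reverse martingale.

**Gaussian stopping.** Suppose the $Z_i$ are Gaussian vectors and $\{N=n\}$ is determined by the differences $Z_i-Z_1$, $i\le n$. These differences are independent of $\bar Z(n)$. Hence, given $N=n$, the mean $\bar Z(N)$ has the law of $\bar Z(n)$.

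**Lévy's Borel–Cantelli lemma.** If $A_j\in\mathcal F_{j+1}$ and $\sum_j\mathbb P(A_j\mid\mathcal F_j)=\infty$ a.s., then infinitely many $A_j$ occur a.s.

## 3 Reg-ASTRO

### 3.1 Algorithms and Main Ingredients

The parameters are $\eta\in(1/4,1)$, $\theta\in(0,1)$, $\gamma_1>1>\gamma_2>0$, and positive constants $\mu,\sigma_0,\kappa_a,c_*,c_g,\Lambda_{\min},\Delta^{\rm pre}_{\max}$. The inflation sequence $\lambda_k\asymp(\log(k+1))^{1+\epsilon_\lambda}$ is nondecreasing, with $0<\epsilon_\lambda<1$. An initial radius and gradient estimate determine $\Lambda_1=\max\{\Lambda_{\min},\|\bar G_1^{\rm pre}\|/(16(\Delta_1^{\rm pre})^2)\}$.

Put $p=3$ for Algorithm 1 (no CRN) and $p=2$ for Algorithm 2 (CRN). To *sample at radius $r$* is to draw fresh seeds until the first $n\ge2$ with
$$\max\{\sigma_0,\hat\sigma_F(n),\hat\sigma_G(n)\}/\sqrt n\le\kappa_ar^p/\sqrt{\lambda_k}. \tag{2}$$
Here $\hat\sigma_F^2$ is the sample variance of $F$, and $\hat\sigma_G^2$ is the trace of the sample covariance of $G$. Iteration $k$ of either algorithm is as follows.

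1. Put $r_k=\sqrt{\varepsilon_k/\Lambda_k}$. Obtain $N_k,\bar F_k,\bar G_k$ by sampling $X_k$ at the radius
$$\tilde\Delta_k(n)=\max\Big\{r_k,\ \min\Big\{\Delta_k^{\rm pre},\ \sqrt{\|\bar G(X_k,n)\|/(16\Lambda_k)}-c_g\Delta_k^{\rm pre}\Big\}\Big\}.$$
2. Put $\Delta_k=\sqrt{\|\bar G_k\|/(16\Lambda_k)}$. Estimate the gradient at the *difference points* $X_k+\Delta_ke_i$. Algorithm 1 samples them at radius $\Delta_k$, and Algorithm 2 uses $N_k$ fresh seeds at each. Let $H_k$ be the symmetrized forward-difference matrix.
3. Put $\nu_k=c_r\Lambda_k\Delta_k$. Let $S_k$ minimize $\bar G_k^\top S+\frac12S^\top(H_k+\nu_kI)S$ over $\|S\|\le\Delta_k$. The predicted decrease is $P_k=-\bar G_k^\top S_k-\frac12S_k^\top H_kS_k$.
4. Obtain $\bar F_k^s,\bar G_k^s$ at $X_k+S_k$. Algorithm 1 samples at radius $\Delta_k$, and Algorithm 2 reuses the seeds of Step 1. Put $\rho_k=(\bar F_k-\bar F_k^s)/P_k$.
5. Algorithm 2 succeeds if $\rho_k>\eta$. Algorithm 1 succeeds if either
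   - $\rho_k>\eta$ and $\|S_k\|\ge\theta\Delta_k$ (Criterion 1), or
   - $\|\bar G_k^s\|\le\eta\|\bar G_k\|$ and $\Lambda_k>\max\{\mu\|\bar G_k\|,\lambda_k\}$ (Criterion 2).
6. On success, set $X_{k+1}=X_k+S_k$, $\Lambda_{k+1}=\max\{\gamma_2\Lambda_k,\Lambda_{\min}\}$ and $\bar G^{\rm pre}_{k+1}=\bar G_k^s$. On failure, set $X_{k+1}=X_k$, $\Lambda_{k+1}=\gamma_1\Lambda_k$ and $\bar G^{\rm pre}_{k+1}=\bar G_k$. Finally set $\Delta_{k+1}^{\rm pre}=\min\{\Delta_{\max}^{\rm pre},\sqrt{\|\bar G_{k+1}^{\rm pre}\|/(16\Lambda_{k+1})}\}$.

**Remark 1.** We have fixed three details.

- The pseudocode of [1] has $c_r=1$ and its analysis has $c_r=4$. We allow any $c_r\in[1,4]$.
- For Algorithm 2, [1] analyzes a forward-difference Hessian without specifying its samples. Step 2 makes this precise.
- If $\bar G_k=0$, we declare a failure and draw no further samples.

### 3.2 Almost Sure Eventual Accuracy

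Put $R_k=\max\{r_k,\Delta_k\}$. The radius $\tilde\Delta_k(N_k)$ is bounded by a constant and lies in $[r_k,R_k]$. In particular, $N_k\gtrsim R_k^{-2p}$. Let $V_k$ be the absolute error of $\bar F_k-\bar F_k^s$ as an estimate of $f(X_k)-f(X_k+S_k)$.

**Lemma 1.** There are numbers $\delta_k\to0$ and events $\mathcal E_k$ with $\mathbb P(\mathcal E_k^c)\lesssim k^{-2}$ on which the following hold for large $k$.

(a) The gradient estimates at $X_k$, at the difference points and, for Algorithm 1, at the trial point have error at most $\delta_kR_k^2$. Consequently
$$\|H_k-\nabla^2f(X_k)\|\lesssim\Delta_k+\delta_kR_k^2/\Delta_k .$$

(b) $V_k\le\delta_kR_k^3$. For Algorithm 2, also $V_k\le\delta_kR_k^2\max\{\|S_k\|,2^{-k^2}\}$.

(c) $N_k\lesssim r_k^{-2p}\log^4k$. For Algorithm 1, also $N_k^s\lesssim\Delta_k^{-6}\log^4k$.

*Proof.* Take $t=5\log k$ and $\delta_k=C\sqrt{\log k/\lambda_k}$. By (2),
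$$N_k\ge m_k:=\sigma_0^2\kappa_a^{-2}\lambda_k\tilde\Delta_k(N_k)^{-2p}\gtrsim\lambda_k .$$
Since $\Lambda_k\le\Lambda_1\gamma_1^k$, the number $m_k$ lies in one of $O(k)$ dyadic intervals. Applying (1) at their left endpoints bounds both errors at $X_k$ by $\delta_k\tilde\Delta_k(N_k)^p$. Hence $\bar G_k$ and $\Delta_k$ are bounded. At freshly sampled points, we apply (1) conditionally on all earlier samples. Adjusting $C$ proves (a), and (b) for Algorithm 1.

For Algorithm 2, put $Z(x)=F(x,\xi)-f(x)$. Integrating $G-\nabla f$ along a segment and using Jensen's inequality gives $\mathbb E\exp\{|Z(x)-Z(x')|/(\bar\sigma\|x-x'\|)\}\le2$.

Consider the ball of radius $\varrho$ about $X_k$. Take $2^{-l}\varrho$-nets with $e^{O(l)}$ points, starting from $\{X_k\}$, and link each net point to a nearest point of the preceding net. Apply (1) with $t+Cl$ to each link at level $l$. Summing along chains and using continuity gives, except with probability $O(e^{-t})$,
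$$\sup_{\|S\|\le\varrho}\ \sup_{n\ge m}|\bar Z(X_k+S,n)-\bar Z(X_k,n)|\lesssim\varrho\big(\sqrt{t/m}+t/m\big).$$
Take a union bound over $O(k)$ dyadic $m$ and $O(k^2)$ dyadic $\varrho\in[2^{-k^2},C]$. This proves (b), since $2^{-k^2}\le r_k$ for large $k$.

For (c), fix $n$. By Minkowski's inequality the sample variances have $L^q$ norm $O(q^2)$. Markov's inequality with $q=2\log k$ bounds them by $C\log^2k$, except with probability $O(k^{-2})$. Since $\lambda_k\lesssim\log^2k$, rule (2) is then met at the stated sample sizes. ∎

By Borel–Cantelli, a.s. all $\mathcal E_k$ hold from some index $K$ on. Iteration indices below are at least $K$. We enlarge $K$ so that $\delta:=\sup_{k\ge K}\delta_k$ and $1/\lambda_K$ are smaller than any constant we need.

Put $u_k=\max\{\varepsilon_k,\|g_k\|\}$. Since $\Lambda_kR_k^2=\max\{\varepsilon_k,\|\bar G_k\|/16\}$, Lemma 1(a) gives
$$\Lambda_kR_k^2\asymp u_k,\qquad w_k:=\Lambda_kR_k^3\asymp u_k^{3/2}\Lambda_k^{-1/2}. \tag{3}$$
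Call iteration $k$ *regular* if $\|g_k\|>\varepsilon_k$. In that case $\|\bar G_k\|\asymp\|g_k\|$ and $R_k\asymp\Delta_k$.

### 3.3 Summing the Progress

By [15, Theorem 4.1], there is $\beta_k\ge\nu_k$ with
$$B_k:=H_k+\beta_kI\succeq0,\qquad B_kS_k=-\bar G_k, \tag{4}$$
and $\beta_k=\nu_k$ if the step is *interior*, that is, $\|S_k\|<\Delta_k$.

**Lemma 2.** Whenever $\bar G_k\ne0$,
$$P_k=\tfrac12S_k^\top B_kS_k+\tfrac12\beta_k\|S_k\|^2\ge\tfrac12\Lambda_k\Delta_k\|S_k\|^2, \tag{5}$$
$$|f(X_k)-f(X_k+S_k)-P_k|\lesssim\Delta_k\|S_k\|^2+\delta R_k^2\|S_k\|, \tag{6}$$
$$\|\nabla f(X_k+S_k)+\beta_kS_k\|\lesssim\Delta_k\|S_k\|+\delta R_k^2. \tag{7}$$
If $k$ is regular with an interior step, and $m$ is the last success before $k$, then $\Lambda_m\lesssim\Lambda_k$ and
$$(\beta_m+\|H_k-H_m\|)\|S_m\|\lesssim(\Lambda_m\Delta_m+\nu_k)\|S_m\|+R_m^2. \tag{8}$$

*Proof.* Equation (5) follows from (4). Taylor's theorem and Lemma 1(a) give (6) and (7).

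In the last case, $\Lambda_k\ge\gamma_2\Lambda_m$ and $X_k=X_m+S_m$. Lemma 1(a) gives $\|H_k-H_m\|\lesssim\nu_k+\Delta_m+\delta R_m^2/\Delta_m$. Since $H_k\succeq-\nu_kI$, we have $H_m\succeq-(\nu_k+\|H_k-H_m\|)I$. Either $\beta_m=\nu_m$, or $\|S_m\|=\Delta_m$ and (4) gives $\beta_m\le16\Lambda_m\Delta_m+\nu_k+\|H_k-H_m\|$. Multiplying by $\|S_m\|\le\Delta_m$ proves (8). ∎

The next lemma takes the place of the eventual monotonicity used in [1].

**Lemma 3.** For every $n$,
$$\sum_{k\le n,\ k\text{ successful}}w_k\ \le\ C_\omega+C\sum_{k\le n,\ k\text{ not regular}}\frac1k .$$

*Proof.* A success has $\rho_k>\eta$ or $\Lambda_k>\lambda_k$, and we use nothing else about acceptance. Lemma 1(b) in the first case, and (5)–(6) in the second, give
$$f(X_k)-f(X_{k+1})\ge\eta P_k-C\delta w_k. \tag{9}$$
Fix a small constant $\tau\in(0,1)$. Call a success *short* if it is regular and $\|S_k\|<\tau\Delta_k$. Any other regular success has $w_k\lesssim P_k$, by (5). An iteration that is not regular has $w_k\lesssim1/k$, by (3). Now let $k$ be short, and let $m$ be the preceding success.

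**Case 1: $m$ is short.** By (7), $\|g_k\|\le C(\tau+\delta)\|g_m\|$ with $C$ independent of $\tau$. For small $\tau$, (3) gives $w_k\le w_m/2$.

**Case 2: $m$ is not short.** By (7) and (8),
$$\nu_k\Delta_k\asymp\|g_k\|\lesssim\beta_m\|S_m\|+R_m^2\lesssim\Lambda_mR_m^2+\nu_k\Delta_m .$$
If the first term on the right dominates, (3) gives $w_k\lesssim w_m$. Otherwise $\Delta_k\lesssim\Delta_m$, and
$$w_k\asymp\|g_k\|\Delta_k\lesssim\beta_m\|S_m\|\Delta_m+R_m^3\lesssim P_m+w_m .$$
Here $\beta_m\|S_m\|\Delta_m$ is at most $2P_m$ for a boundary step and at most $4w_m$ for an interior step.

Each block of short successes is thus dominated by the success before it, apart from one initial block. Summing over successes up to $n$,
$$\sum w_k\le C_\omega+C\sum P_k+C\sum_{\text{not regular}}1/k .$$
By (9), $\eta\sum P_k\le f(X_K)-f^*+C\delta\sum w_k$. Since $\delta$ is small, the claim follows. ∎

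Call a successful iteration $k$ a *peak* if iteration $k-1$ failed or $\Lambda_k=\Lambda_{\min}$.

**Lemma 4.** Let $z_k=\Lambda_k^\alpha h_k$, where $\alpha>0$, $h_k>0$ and $h_{k+1}/h_k\to1$. If $m$ is large and $n\ge m$ is successful, then
$$\sum_{k=m}^nz_k\lesssim z_m+\sum_{m<k\le n,\ k\text{ a peak}}z_k .$$

*Proof.* Along consecutive failures, $z_k$ grows geometrically up to the next success, which is a peak. Along consecutive successes that are not peaks, it decays geometrically from the preceding peak or from $z_m$. ∎

## 4 Complexity Results

This section concerns Algorithm 1. We first bound $\Lambda_k$ at failures.

**Lemma 5.** If iteration $k$ fails, then $\Lambda_k\le\max\{\lambda_k,(\varepsilon_k/\|g_k\|)^{3/2}\}$.

*Proof.* Suppose $\Lambda_k$ is larger. By (3), $R_k^2\lesssim\|g_k\|$, so $\|\bar G_k\|\asymp\|g_k\|$. Also $R_k^3\lesssim\|g_k\|^{3/2}\Lambda_k^{-1/2}\asymp\Lambda_k\Delta_k^3$.

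For a boundary step, (5), (6) and Lemma 1(b) give $|1-\rho_k|\lesssim1/\Lambda_k+\delta$, so Criterion 1 holds. For an interior step, (7) gives $\|\bar G_k^s\|\le(\frac14+C/\Lambda_k+C\delta)\|\bar G_k\|$. As $\bar G_k$ is bounded, Criterion 2 holds. ∎

**Theorem 1 (Upper Bounds).** Under Assumptions 1–2, Algorithm 1 almost surely satisfies the following.

(a) $\|g_k\|\le\varepsilon_k$ infinitely often, so (D) fails.

(b) $T_\epsilon=\tilde O(\epsilon^{-3/2})$ and $\sum_{k<T_\epsilon}N_k=\tilde O(\epsilon^{-9/2})$.

(c) If the noise is Gaussian, $W_\epsilon=\tilde O(\epsilon^{-15/2})$.

*Proof.* (a) Suppose all large $k$ are regular. By Lemma 5 there are infinitely many successes, and late peaks have $\Lambda_k\lesssim\lambda_k$. Put $\alpha=(1+\epsilon_\lambda)^{-1}-\frac12>0$. These peaks satisfy
$$w_k\gtrsim k^{-1}\Lambda_k^{-1/2}\gtrsim\Lambda_k^\alpha/(k\log k).$$
Lemmas 3 and 4 give $\sum_k\Lambda_k^\alpha/(k\log k)<\infty$, which contradicts $\Lambda_k\ge\Lambda_{\min}$.

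(b) Lemma 5 and induction give
$$\Lambda_k\le C_\omega\max\{\lambda_k,\epsilon^{-3/2}/k\}\qquad(k<T_\epsilon). \tag{10}$$
The induction passes through successes because consecutive ratios of the right side are close to one.

Put $k_1=\lceil(c_*/\epsilon)^{3/2}\rceil$. For $k_1\le k<T_\epsilon$, (3) and (10) give $\Lambda_k\le C_\omega\lambda_k^{3/2}\epsilon^{-3/2}w_k$. By Lemmas 3 and 4, every successful $n\in[k_1,T_\epsilon)$ satisfies
$$n-k_1\le C_\omega\epsilon^{-3/2}\lambda_n^{3/2}\log n .$$
If $T_\epsilon$ were infinite, (10) would force arbitrarily late successes. So $T_\epsilon$ is finite, and taking $n=T_\epsilon-1$ gives the iteration bound.

Now (10) reads $k\Lambda_k=\tilde O(\epsilon^{-3/2})$ uniformly in $k<T_\epsilon$. By Lemma 1(c), $N_k\lesssim k^2\Lambda_k^3\log^4k=\tilde O(\epsilon^{-9/2})/k$, and we sum over $k$.

(c) Put $Y_k=\|g_k\|/\|\bar G_k\|$ on $\mathcal E_k\cap\{g_k\ne0\}$, and $Y_k=0$ otherwise. If $\tilde\Delta_k(N_k)>r_k$, then $R_k=\Delta_k$, and Lemma 1(a) gives $Y_k\le2$.

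Otherwise $N_k$ equals the stopping time $N'$ of rule (2) at the fixed radius $r_k$. By Gaussian stopping, given the past and $N'$, the component of $\bar G(X_k,N')$ along $g_k$ is $\|g_k\|(1+\varsigma Z)$ for some $\varsigma\ge0$ and a standard normal $Z$. Uniformly in $\varsigma$, we have $\mathbb P(|1+\varsigma Z|<1/t)\lesssim1/t$ for $t\ge2$. Hence $\mathbb P(Y_k>t)\lesssim1/t$, and
$$\sum_k\mathbb E\min\Big\{1,\Big(\frac{Y_k}{k\log^2k}\Big)^3\Big\}\lesssim\sum_k\frac1{k\log^2k}<\infty .$$
Thus $\sum_k(Y_k/(k\log^2k))^3<\infty$ a.s. Finally, for $k<T_\epsilon$,
$$N_k^s\lesssim(\Lambda_kY_k/\epsilon)^3\log^4k=\tilde O(\epsilon^{-15/2})\,(Y_k/k)^3 .$$
Summing proves (c). ∎

We now show that both sample exponents are attained, and that (c) needs a restriction on the noise.

**Theorem 2 (Lower Bounds).** There are convex, coercive problems on $\mathbb R$ satisfying Assumptions 1–2 with the following properties.

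(a) If $\gamma_1\gamma_2\ge1$, there is one with exact gradients and Gaussian value noise on which Algorithm 1 a.s. has, for arbitrarily small $\epsilon$,
$$W_\epsilon\gtrsim\frac{\epsilon^{-15/2}}{\log^{24}(1/\epsilon)}\qquad\text{and}\qquad\sum_{k<T_\epsilon}N_k\gtrsim\frac{\epsilon^{-9/2}}{\log^{24}(1/\epsilon)} .$$

(b) For any parameters and any function $\Psi:(0,1)\to\mathbb R$, there is one with exact values and bounded gradient noise on which Algorithm 1 a.s. has $W_\epsilon\ge\Psi(\epsilon)$ for arbitrarily small $\epsilon$.

*Proof.* **The objective.** Let $s_1$ be small, and put
$$s_{j+1}=e^{-1/s_j},\qquad D_j=\sqrt{s_j/(16\Lambda_{\min})},\qquad\kappa=(1-\eta)/4 .$$
Let $U_j$ be i.i.d. uniform on $[0,1]$. Going left from $X_1=0$, lay out for each $j\ge1$:

- an interval $I_j$ of length $2^{-j}$;
- an interval $Q_j$ of length $2^{-j}+U_jD_j$;
- a transition of length $\kappa D_j$.

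Put $f'=s_j$ on $I_j\cup Q_j$ and $f'=s_1$ on $[0,\infty)$. On the transition, let $f'$ fall to $s_{j+1}$ along a rescaled copy of a fixed smooth monotone step. The intervals accumulate at a point, about which we extend $f$ by reflection. On transitions, $|f''|\lesssim\sqrt{s_j}$ and $|f'''|\lesssim s_j/D_j^2\lesssim1$. So $f$ is convex and coercive, and it satisfies Assumption 1.

**The noise.** The oracle is exact except on $I_j$, $j\ge2$.

- For (a), put $F=f+\xi$ there, with $\xi$ standard normal, and $G=f'$.
- For (b), put $F=f$ and $G=t_j+s_{j-1}\chi$, where $\chi$ is Bernoulli with mean $(s_j-t_j)/s_{j-1}$. The numbers $t_j\in(0,s_j)$ are chosen below.

All gradient estimates are positive, so every step goes left. Steps from $I_j$, $Q_j$ or the preceding transition have length at most $2D_{j-1}\ll2^{-j}$ for $j\ge2$. By Theorem 1(b), the run therefore visits the middle third of every $Q_j$. Condition on the run up to its first such visit, and on $U_1,\dots,U_{j-1}$. This information is independent of $U_j$.

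**Crossing a transition.** While the trial point stays in $Q_j$, the model is exact and linear, $S_k=-\Delta_k$, and every iteration succeeds. Thus $\Lambda_k$ reaches $\Lambda_{\min}$ within distance $O(D_j)$, and later steps have length exactly $D_j$.

With probability $\kappa$ over $U_j$, some incumbent lies at a distance in $[(1-3\kappa)D_j,(1-2\kappa)D_j]$ from the left end of $Q_j$. Its trial point lies at least $\kappa D_j$ inside $I_{j+1}$. The true decrease is at least $(1-3\kappa)P_k>\eta P_k$, and the error in the trial value is symmetric. So the step is accepted with probability at least $1/2$.

Write $s=s_{j+1}$ and $L=\log(1/s)=1/s_j$. After this crossing, $\Lambda_k=\Lambda_{\min}$ and the index is $k=T_{s_j/2}$. Suppose for now that $T_{s_j/2}\le L^2$ and that the events $\mathcal E_k$ hold.

**Case (a).** During the next $\lceil L^3\rceil+1$ iterations, all evaluations stay in $I_{j+1}$. Criterion 2 never holds there, and $\rho_k=1+Z_k/(s\Delta_k)$, where $Z_k$ is the difference of the two value errors.

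The sample sizes depend on the new samples only through their variances. By Gaussian stopping, given the past and the sample sizes, $Z_k$ is a centered normal with variance at least $1/N_k$. The signs of the $Z_k$ are therefore independent fair coins.

A negative $Z_k$ causes a failure unless $|Z_k|\le s\Delta_k$. While $\Lambda_k\le\Lambda^*:=s^{-3/2}L^{-8}$, Lemma 1(c) bounds the probability of this exception by
$$Cs\Delta_kr_k^{-3}\log^2k\lesssim s^{3/2}\Lambda_kk\log^2k\lesssim L^{-4}.$$
So, except with probability $O(1/L)$, the process $\log(\Lambda_k/\Lambda_{\min})$ dominates a random walk until $\Lambda_k$ exceeds $\Lambda^*$. The walk has equally likely increments $\log\gamma_1$ and $\log\gamma_2$, hence nonnegative drift. By the central limit theorem, it exceeds $2L$ after $\lceil L^3\rceil$ steps with probability at least $1/2-o(1)$.

In that case some iteration $k<T_{s/2}$ has $\Lambda_k\ge\Lambda^*$. By (2), it has
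$$N_k^s\gtrsim(\Lambda^*/s)^3=s^{-15/2}L^{-24},\qquad N_k\gtrsim R_k^{-6}\gtrsim(\Lambda^*)^3=s^{-9/2}L^{-24}.$$

**Case (b).** The first iteration after the crossing has $N_k\lesssim k^2\log^4k\le L^5$. With probability $1-O(L^6e^{-L})$, all its Bernoulli variables vanish. Then $\bar G_k=t_{j+1}$ and $N_k^s\gtrsim t_{j+1}^{-3}$. Choose $t_{j+1}$ so small that this exceeds $\Psi(s/2)$.

**Conclusion.** Let $A_j$ be the event that one of the following happens between the first visits to the middle thirds of $Q_j$ and $Q_{j+1}$:

- the claimed expensive iteration occurs;
- some $\mathcal E_k$ fails;
- $T_{s_j/2}>s_j^{-2}$.

We have shown that $A_j$ has conditional probability at least $\kappa/5$ for large $j$. By Lévy's lemma, infinitely many $A_j$ occur a.s. The last two alternatives occur only finitely often, by Lemma 1 and Theorem 1(b). Fubini's theorem now gives a fixed sequence $(U_j)$ for which the claim holds a.s., with $\epsilon=s_{j+1}/2$. ∎

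In (a) the model Hessians are bounded, so (D) is the only hypothesis of [1, Theorem 3] that fails.

**Corollary 1.** Modify Algorithm 1 to sample the trial and difference points at radius $R_k$ instead of $\Delta_k$. Under Assumptions 1–2, it has $W_\epsilon=\tilde O(\epsilon^{-9/2})$ a.s. If $\gamma_1\gamma_2\ge1$, this exponent cannot be lowered.

*Proof.* Lemma 1 holds with $N_k^s\lesssim r_k^{-6}\log^4k$. The proofs of Theorem 1(b) and of the second bound in Theorem 2(a) are unchanged. ∎

## 5 Complexity Analysis with CRN

This section concerns Algorithm 2.

### 5.1 Upper Bounds

Fix a large constant $\bar\Lambda$. Call a failure *deep* if $\Lambda_k\|g_k\|\ge\bar\Lambda u_k$. At a deep failure the gradient estimate has small relative error, and yet the step is rejected. The next lemma shows that this requires a large preceding radius and is followed by a collapse of the gradient.

**Lemma 6.** Let $k$ be a deep failure with $\|g_k\|\ge2^{-k^2/2}$. Then:

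(a) $\|S_k\|\lesssim\delta\Delta_k$ and $\Lambda_k\lesssim u_k^{4/5}/\|g_k\|$.

(b) If iteration $k+1$ succeeds, then $\|g_{k+2}\|\lesssim u_k/\Lambda_k$.

(c) If $k$ is regular and $m\ge K$ is the last success before it, then $\|g_k\|\lesssim R_m^2$.

*Proof.* We drop the index $k$. By (3), $R^2\lesssim\|g\|$. Hence $\|\bar G\|=(1+O(\delta))\|g\|$ and $\|H\|\lesssim1+\nu$. Either $\|S\|=\Delta$, or (4) gives $\|S\|\gtrsim\|g\|/(1+\nu)$. In both cases $\|S\|\ge2^{-k^2}$, so Lemma 1(b) gives $V\le\delta R^2\|S\|$.

(a) Failure and (6) give $(1-\eta)P\lesssim\Delta\|S\|^2+\delta R^2\|S\|$. For large $\bar\Lambda$, (5) absorbs the first term on the right. Thus $\beta\|S\|^2\le2P\lesssim\delta R^2\|S\|$. As $R^2\lesssim\|g\|\asymp\nu\Delta$, we get $\|S\|\lesssim\delta\Delta$. So $\beta=\nu$, and
$$\nu\|S\|\lesssim\delta R^2,\qquad S^\top BS\le2P\lesssim\delta^2R^4/\nu . \tag{11}$$
Now $\|\bar G\|^2\le\|B\|\,S^\top BS\lesssim\delta^2R^4(1+1/\nu)$. Absorbing $\delta^2R^4$ gives $\nu\|g\|^2\lesssim R^4$. Substituting $\nu\asymp\sqrt{\Lambda\|g\|}$ and $R^2\asymp u/\Lambda$ proves (a).

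(b) Primes refer to iteration $k+1$, which has the same incumbent. We have
$$\nu'=(\sqrt{\gamma_1}+O(\delta))\nu,\qquad\|H'-H\|\lesssim(1/\bar\Lambda+\delta)\nu .$$
Therefore $B':=H'+\nu'I\succeq c\nu I$ for some $c>0$, and $\|B'-B\|\lesssim\nu$. Put $S^\circ=-B'^{-1}\bar G'$. Then
$$B'(S^\circ-S)=\bar G-\bar G'-(B'-B)S ,$$
and (11) gives $\nu\|S^\circ\|\lesssim\delta R^2$. So $S^\circ$ is interior and equals $S'$. By (7), $\|g_{k+2}\|\lesssim\delta R^2\lesssim u/\Lambda$.

(c) Suppose $R_m^2\le c\|g\|$ for a small constant $c$. By (7) at iteration $m$, $\|\bar G+\beta_mS_m\|\le\|g\|/10$. Hence
$$\beta_m\|S_m\|\asymp\|g\|,\qquad|\bar G^\top S_m|\gtrsim\|g\|\|S_m\| .$$
Since $\Lambda_m\Delta_m+\nu\lesssim\Lambda\|g\|^{1/2}$, the first relation and (8) give
$$\|S_m\|\gtrsim\|g\|^{1/2}/\Lambda . \tag{12}$$
By (4), $S_m^\top H_mS_m\le\|\bar G_m\|\|S_m\|$. With (8), this gives $S_m^\top BS_m\lesssim(\Lambda\|g\|+\nu\|S_m\|)\|S_m\|$. Apply Cauchy–Schwarz to the form $B$, and use (11) with $R^2\asymp\|g\|/\Lambda$:
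$$\|g\|^2\|S_m\|^2\lesssim(S^\top BS_m)^2\lesssim\frac{\delta^2\|g\|^2}{\Lambda^2\nu}\,(\Lambda\|g\|+\nu\|S_m\|)\|S_m\| .$$
Absorbing the last term gives $\|S_m\|\lesssim\delta^2\|g\|^{1/2}\Lambda^{-3/2}$, which contradicts (12). ∎

**Theorem 3 (Upper Bounds with CRN).** Under Assumptions 1–3, Algorithm 2 almost surely satisfies the following.

(a) Condition (D) fails.

(b) $T_\epsilon=O(\epsilon^{-3/2}\log(1/\epsilon))$.

(c) $W_\epsilon=\tilde O(\epsilon^{-43/12})$.

(d) If (H) holds along the run, then $W_\epsilon=\tilde O(\epsilon^{-7/2})$.

*Proof.* (a) Suppose all large $k$ are regular. By Lemma 6(a) there are infinitely many successes. A late peak $k$ either has $\Lambda_k\lesssim1$ or follows a deep failure. In the latter case, Lemma 6(b) gives $\varepsilon_{k+1}<\|g_{k+1}\|\lesssim\|g_k\|/\Lambda_k$.

In both cases $\|g_k\|\gtrsim\Lambda_k\varepsilon_k$, so $w_k\gtrsim\Lambda_k/k$. Lemmas 3 and 4 give $\sum_k\Lambda_k/k<\infty$, a contradiction.

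(b) Write $T=T_\epsilon$, and put $k_0=\lceil\sqrt{2\log_2(1/\epsilon)}\rceil$ and $k_1=\lceil(c_*/\epsilon)^{3/2}\rceil$. For small $\epsilon$, Lemma 6 applies to every deep failure in $[k_0,T)$. Every failure there has $\Lambda_k\lesssim1/\epsilon$, and $\Lambda_k\le\epsilon^{-o(1)}$ for $k\le k_0$. So $\Lambda_k\lesssim1/\epsilon$ for all $k<T$.

The iterations in $[k_1,T)$ are regular. As in (a), a peak $k\in(k_1,T-1)$ has $\|g_k\|\gtrsim\Lambda_k\epsilon$, hence $w_k\gtrsim\Lambda_k\epsilon^{3/2}$. By Lemmas 3 and 4, every successful $n\in[k_1,T)$ satisfies
$$n-k_1\lesssim\epsilon^{-1}+\epsilon^{-3/2}(C_\omega+\log n).$$
We conclude as in Theorem 1(b).

(c) Put $z_k=(\Lambda_k/\varepsilon_k)^2$, so that $N_k\lesssim z_k\log^4k$. Iterations up to $k_0$ contribute $\epsilon^{-o(1)}$. By Lemma 4, it suffices to sum $z_k$ over the peaks in $(k_0,T)$. By (b), $1/\varepsilon_k=\tilde O(1/\epsilon)$ there.

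**Case 1: the peak does not follow a deep failure.** Then $\Lambda_k\lesssim\max\{1,\varepsilon_k/\epsilon\}$, so $z_k=\tilde O(\epsilon^{-2})$. These peaks contribute $\tilde O(\epsilon^{-7/2})$.

**Case 2: it follows a deep failure and $k=T-1$.** Lemma 6(a) gives $z_k=\tilde O(\epsilon^{-12/5})$.

**Case 3: it follows a deep failure that is not regular, and $k<T-1$.** Lemma 6(b) gives $\Lambda_k\lesssim\varepsilon_k/\epsilon$. These peaks also contribute $\tilde O(\epsilon^{-7/2})$.

**Case 4: it follows a regular deep failure, and $k<T-1$.** Lemma 6(a)–(b) gives
$$\Lambda_k\lesssim\min\{\|g_k\|/\epsilon,\ \|g_k\|^{-1/5}\}\le\epsilon^{-1/6}.$$
Hence $\Lambda_k^2\lesssim(\|g_k\|/\epsilon)^{3/2}\epsilon^{-1/12}$. Distinct peaks have distinct preceding successes $m$, and at most one has no such $m\ge K$. By Lemma 6(c) and Lemma 3, the sum of $\|g_k\|^{3/2}$ over these peaks is at most $C_\omega\log T$. Their contribution is $\tilde O(\epsilon^{-2-3/2-1/12})=\tilde O(\epsilon^{-43/12})$.

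(d) Condition (H) and (4) give $\|S_k\|\gtrsim\Delta_k$. By Lemma 6(a), only Case 1 occurs for small $\epsilon$. ∎

### 5.2 A Valley That Attains the Exponent

For $j\ge j_0$, with $j_0$ large, put
$$a_j=2^{-j},\qquad s_j=a_j^{5/6},\qquad D_j=\sqrt{s_j/(16\Lambda_{\min})},\qquad J_j=\lfloor s_j^{-3/2}j^{-3}\rfloor .$$
We usually drop the index $j$, and $o(1)$ refers to $j\to\infty$.

Cut the half-line $x\ge0$ into stages. Stage $j$ is an *approach* followed by $J_j$ *episodes*. Each episode consists of the last five pieces in Table 2, which defines functions $\phi$ and $b$. An arrow denotes a rescaled copy of a fixed smooth monotone step. Each episode has its own independent $U$, uniform on $[0,1]$. In the last return of stage $j$, the slope also passes smoothly from $a_j$ to $a_{j+1}$.

**Table 2.** The pieces of stage $j$.

| Piece | Length | $-\phi'$ | $b$ |
|---|---|---|---|
| approach | $1/(aj^3)$ | $a$ | $0$ |
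| ramp | $D$ | $a\to s$ | $0$ |
| chute | $(j+U)D$ | $s$ | $0$ |
| kink | $D/10$ | $s\to a$ | $0\to s$ |
| shelf | $3D$ | $a$ | $s$ |
| return | $D$ | $a$ | $s\to0$ |

Let $\psi\ge0$ be smooth with bounded derivatives of orders one to three, and equal to $y^2/2$ on $[-1,1]$. Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $A$ be a large constant and $\xi$ be uniform on $[0,2\pi]$. On stage $j$, define
$$f(x,y)=\phi(x)+\psi(y)-b(x)\,y\,\chi\big(y/(AD)\big),$$
$$F(x,y,\xi)=f(x,y)+\tfrac{\sigma_0}4\,s\,b(x)\sin(x/s^2+\xi),\qquad G=\nabla F .$$

The function $\phi$ drops by $O(j^{-2})$ over stage $j$. For $x<0$, put $b=0$ and continue $\phi$ smoothly so that it equals $\phi(0)-1$ for $x\le-2$. Then $f$ attains its minimum. Since $s\asymp D^2$, its derivatives of orders one to three are bounded.

The value noise is $O(s^2)$. The gradient noise lies in the first coordinate and is at most $\sigma_0/2$ in size, so the maximum in (2) always equals $\sigma_0$. Assumptions 1–3 hold with constants independent of $j_0$ and of the variables $U$.

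Start at $X_1=(0,0)$. We add to $\mathcal E_k$ the event that the trial gradient has error at most $\delta_kR_k^2$. This is allowed because that error is controlled, uniformly in $x$, by the sample means of $\cos\xi$ and $\sin\xi$. Fix a deterministic $K$ with $\sum_{k\ge K}\mathbb P(\mathcal E_k^c)\le0.1$. For large $j_0$, the first approach is noise-free and takes more than $K$ iterations.

**Lemma 7.** As long as the events $\mathcal E_k$, $k\ge K$, hold:

(a) The run never returns to an earlier stage. In stage $j$ it has $|y|\lesssim s$, $\Delta_k\lesssim D$ and $\|g_k\|\ge a/4$.

(b) On an approach or chute of slope $\varsigma\in\{a,s\}$, after a distance $O(D)$ the run has $\Lambda_k=\Lambda_{\min}$ and $|y|\le s^2$. It then moves right by $(1+o(1))\sqrt{\varsigma/(16\Lambda_{\min})}$ per iteration, until a difference point leaves the piece.

(c) During the episodes of stage $j$, $k\gtrsim a^{-3/2}j^{-3}$ and $\varepsilon_k\lesssim aj^2$.

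*Proof.* Write $S_k=(S_x,S_y)$. Suppose that $|y|\lesssim s$, and that the incumbent and difference points lie on an approach or chute. Then $\bar G_k=(-\varsigma,y)$ and $H_k=\operatorname{diag}(0,1)$. So $S_x=\varsigma/\beta_k>0$ and $\rho_k=1$, and $y$ is multiplied by $\beta_k/(1+\beta_k)$.

Summing the geometric bounds $\Delta_k\lesssim\sqrt{s/\Lambda_k}$ shows that $\Lambda_k$ reaches $\Lambda_{\min}$ within distance $O(D)$. From then on $\beta_k\le16\Lambda_k\Delta_k\lesssim\sqrt s$, so three more steps give $|y|\le s^2=o(a)$. Now $\varsigma/\nu_k>\Delta_k$, so the steps lie on the boundary, with $|S_y|\le|y|=o(\Delta_k)$. This proves (b), and then (c), provided the piece is entered with $|y|\lesssim s$.

Next suppose the approach has been traversed and $|y|\le As$. Then $\|\bar G_k\|\le3As$ and $R_k\le\sqrt{3A}\,D$. So all evaluations have second coordinate in $[-AD,AD]$, where $\chi=1$ and $\psi$ is quadratic. Hence $H_{22}=1$ and $|H_{12}|\le C_1s/D+2\delta_kR_k^2/\Delta_k$, with $C_1$ independent of $A$.

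The second row of (4) gives
$$y+S_y=\frac{\beta_ky+b(x)-H_{12}S_x}{1+\beta_k}.$$
For large $A$, we have $|b(x)-H_{12}S_x|\le(1+C_1\sqrt{3A}+o(1))s\le As$. So $|y|\le As$ is preserved.

Steps of length $O(D)$ cannot cross an approach leftwards, and the next approach is entered with $|y|\le2As_{j+1}$. Finally, $|\partial_xf|\ge a/2-|b'y|\ge a/4$, because $|b'y|\lesssim s^{3/2}=o(a)$. Induction on $j$ completes the proof. ∎

Call an episode *costly* if, between the first entry to its chute and the first entry to the next chute or stage, one of the following happens:

- some iteration has $N_k\ge c\,a^{-7/3}j^{-8}$, for a fixed small $c>0$;
- some $\mathcal E_k$ fails;
- the index $k$ exceeds $a^{-4}$.

**Lemma 8.** Let $c_g<1$. Condition on the run up to its first entry to a chute, with no $\mathcal E_k$, $k\ge K$, having failed. The episode is costly with probability at least $1/20$.

*Proof.* We may suppose that the last two alternatives do not occur.

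**Step 1: crossing the kink.** The run so far is independent of this episode's $U$. By Lemma 7(b), with probability $0.1-o(1)$ some incumbent lies between $0.55D$ and $0.65D$ before the kink. Its first difference point lies on the shelf, where the estimated gradient is $(o(s),y-s)$. Therefore
$$H_{11}=(1+o(1))\frac sD,\quad H_{12}=-(1+o(1))\frac s{2D},\quad H_{22}=1,\quad\nu_k=(1+o(1))\frac{c_rs}{16D}.$$
Put $\vartheta=16/(16+c_r)\in[4/5,16/17]$. The matrix $H_k+\nu_kI$ is positive definite, and the step is interior:
$$S_x=(\vartheta+o(1))D,\qquad S_y=(\vartheta/2+o(1))s .$$
The predicted decrease is $(\vartheta-\vartheta^2/2+o(1))sD\le(1/2+o(1))sD$. The observed decrease is at least $0.55sD-O(s^2)$. So the step is accepted.

The new incumbent lies between $0.04D$ and $0.3D$ into the shelf. Its gradient is $(-a,v)$ with $s/2\le|v|\le2s/3$, and $\Lambda_k=\Lambda_{\min}$.

**Step 2: a condition for failure.** Consider an iteration at this incumbent with $\Lambda_k\le\Lambda^*:=a^{-1/6}j^{-2}$. Then $\nu_k\lesssim a^{1/3}$, so
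$$s^2\lesssim a^2/\nu_k . \tag{13}$$
We have $\bar G_k=(\zeta,v)$ with $\zeta=o(s)$. The difference points lie on the shelf, so $\|H_k-\operatorname{diag}(0,1)\|=o(\nu_k)$.

Thus $B=H_k+\nu_kI$ is within a factor $1+o(1)$ of $\operatorname{diag}(\nu_k,1)$ as a quadratic form. The vector $S=-B^{-1}\bar G_k$ satisfies
$$\nu_k\|S\|^2\lesssim S^\top BS=(1+o(1))(\zeta^2/\nu_k+v^2).$$
So $\|S\|=o(\Delta_k)$. Hence $S=S_k$, and the trial point lies on the shelf.

Suppose $|\zeta|>C_0a$ with $C_0\ge1$. By (5) and (13), $P_k\ge\zeta^2/(3\nu_k)$ and $\|S_k\|\lesssim|\zeta|/\nu_k$. The observed decrease is at most
$$a\|S_k\|+v^2/2+O(s^2)\lesssim a|\zeta|/\nu_k .$$
Thus $\rho_k\lesssim1/C_0$, and the iteration fails if the constant $C_0$ is large.

**Step 3: the probability that $|\zeta|\le C_0a$.** Let $\zeta(n)$ be the first coordinate of the running gradient estimate. Rule (2) stops at the first $n\ge n^\circ(|\zeta(n)|)$, where $n^\circ$ is a nonincreasing function determined by the past.

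The previous estimate at this point was accurate, so $\Delta_k^{\rm pre}=(1+o(1))\sqrt{|v|/(16\Lambda_k)}$. Since $c_g<1$ and $\varepsilon_k=o(s)$, the last expression in $\tilde\Delta_k(n)$ is the active one when $|\zeta(n)|\le C_0a$. As $a^2/s^2=a^{1/3}$,
$$n_1:=\lceil n^\circ(0)\rceil\asymp\lambda_k\Lambda_k^2/s^2,\qquad n^\circ(C_0a)\ge(1-Ca^{1/3})n_1 .$$
So $|\zeta|\le C_0a$ forces $N_k\in[(1-Ca^{1/3})n_1,\,n_1]$.

The process $n\zeta(n)$ is a random walk with drift $-a$, bounded increments and fixed positive variance. By Kolmogorov's inequality, its centered part varies over this window by at most $a^{1/12}\sqrt{n_1}$, except with probability $O(a^{1/6})$. Outside that event, $|\zeta|\le C_0a$ implies
$$|n_1\zeta(n_1)|\lesssim an_1+a^{1/12}\sqrt{n_1}.$$
Since $k\le a^{-4}$, we have $\lambda_k\lesssim j^2$. The Berry–Esseen theorem now gives
$$\mathbb P(|\zeta|\le C_0a\mid\text{past})\lesssim a\sqrt{n_1}+a^{1/12}\lesssim j\Lambda_ka^{1/6}+a^{1/12}.$$
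Sum this over the $O(j)$ geometrically increasing values of $\Lambda_k$ up to $\Lambda^*$. All these iterations fail with probability $1-O(1/j)$.

**Step 4: the expensive iteration.** By Lemma 6(a), the failures end. The last one, say $k$, is regular and deep, with $\Lambda_k\gtrsim\Lambda^*$. By Lemma 6(b), $\|g_{k+2}\|\lesssim s/\Lambda^*=aj^2$. With Lemma 7(c) and (3),
$$N_{k+2}\gtrsim R_{k+2}^{-4}\asymp(\Lambda_{k+2}/u_{k+2})^2\gtrsim a^{-7/3}j^{-8}.$$
The total probability is at least $0.1-o(1)\ge1/20$. ∎

**Theorem 4 (Lower Bound with CRN).** Let $c_g<1$. There is a problem on $\mathbb R^2$ satisfying Assumptions 1–3, with bounded noise and smooth sample paths, on which Algorithm 2 has the following property. With probability at least $1/2$, for all sufficiently small $\epsilon$,
$$T_\epsilon\gtrsim\frac{\epsilon^{-3/2}}{\log^3(1/\epsilon)}\qquad\text{and}\qquad W_\epsilon\gtrsim\frac{\epsilon^{-43/12}}{\log^{11}(1/\epsilon)} .$$

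*Proof.* Count every episode after a failure of some $\mathcal E_k$, $k\ge K$, as costly. If there is no such failure, the run enters every chute, by Lemma 7(a) and Theorem 3(b).

By Lemma 8 and Azuma's inequality, at least $J_j/40$ episodes of stage $j$ are costly, except with probability $e^{-cJ_j}$. For large $j_0$, this holds for all $j$ together with all $\mathcal E_k$, $k\ge K$, with probability at least $0.8$. By averaging, some fixed choice of the variables $U$ has the same property.

On this event, choose $j$ with $a_j/16\le\epsilon<a_j/8$. By Lemma 7(a), stage $j$ ends before $T_\epsilon$, and Lemma 7(c) gives the first bound. If stage $j$ ends after iteration $a_j^{-4}$, then $W_\epsilon\ge a_j^{-4}$. Otherwise
$$W_\epsilon\gtrsim J_j\,a_j^{-7/3}j^{-8}\asymp a_j^{-43/12}j^{-11}. \qquad∎$$

So (H) cannot be dropped from the $\tilde O(\epsilon^{-7/2})$ bound for Algorithm 2. It can be dropped after one change to the acceptance test.

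**Corollary 2.** Modify Algorithm 2 to accept a step if $\rho_k>\eta$ or $\Lambda_k>\lambda_k$. Under Assumptions 1–3, it a.s. has $T_\epsilon=\tilde O(\epsilon^{-3/2})$ and $W_\epsilon=\tilde O(\epsilon^{-7/2})$.

*Proof.* Lemmas 1–4 still hold. A failure has $\Lambda_k\le\lambda_k$ or $\bar G_k=0$. In the latter case, Lemma 1(a) gives $\Lambda_k\le\varepsilon_k/\|g_k\|$. Induction gives $\Lambda_k\le C_\omega\max\{\lambda_k,\varepsilon_k/\epsilon\}$ for $k<T_\epsilon$. The iteration bound follows as in Theorem 1(b), and Lemma 1(c) then gives $N_k=\tilde O(\epsilon^{-2})$. ∎

## 6 Concluding Remarks

On the class studied here, Reg-ASTRO keeps its iteration complexity without (D) or (H). Its sample complexity is decided by short bursts of rejections, which cost few iterations but raise $\Lambda_k$ by a polynomial factor. The modification in Corollary 1 limits the cost of a burst, and the one in Corollary 2 cuts the burst short.

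Three questions remain open. We have not determined the Gaussian exponent of Algorithm 1 when $\gamma_1\gamma_2<1$, or the exponent of Algorithm 2 when $c_g\ge1$. The trajectory in Theorem 4 is unbounded, and we do not know whether $43/12$ is attained with bounded level sets. Finally, our upper bounds and the failure of (D) are proved only for bounded gradients, since Algorithm 1 draws very few trial samples when its radius is large.
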